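# When is Horvitz–Thompson enough? On a Phase Transition in Empirical Pairwise Loss Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An empirical pairwise loss on $N$ observations can be estimated from a Poisson sample of $cN$ pairs by Horvitz–Thompson weighting. We ask whether another estimator with the same design guarantees can make better use of the same sample. For every 0–1 loss satisfying mild boundedness conditions, the answer changes at a critical budget $c^*$. Below $c^*$, the Horvitz–Thompson estimator centred on the auxiliary information is asymptotically optimal, constant included, even among nonlinear estimators that know the data distribution. Above $c^*$, it is beaten by an exactly unbiased estimator that does not know the distribution. We bound $c^*$ between a percolation threshold and a Kesten–Stigum threshold. For the false acceptance loss of uniform embeddings on the sphere, we compute it exactly in every dimension $d$, over a range of acceptance levels. At the median level it is $2$ for $d=3$ and grows like $\pi d/4$.

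## 1 Introduction

Once a few pairs have been evaluated, what is the best way to combine their losses? Given observations $Z_1,\dots,Z_N$ and $\bar N=N(N-1)/2$, the quantity to estimate is

$$\widehat U_N=\frac1{\bar N}\sum_{i<j}\ell(Z_i,Z_j).$$

Davy, Clémençon and Laclau [1] treat this as a survey of the population of pairs. They sample each pair with probability proportional to a link function $\rho(W_i,W_j)$ of cheap auxiliary variables. They identify the best link, advocate a budget of $\bar n=cN$ pairs, and conclude that one should sample pairs rather than observations. All their variance comparisons use the Horvitz–Thompson (HT) estimator.

In a classical survey, restricting attention to HT costs little. If the units are independent given the auxiliary variables, a centred HT estimator is optimal among design-unbiased estimators [2]. Pairs, however, share observations, so sampled losses may carry information about unsampled ones. The sample could then supply its own auxiliary information. We determine when this helps.

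**Contributions.** (i) (Sec. 3) For 0–1 losses, we show that centred HT estimation stops being optimal exactly at the budget $c^*$ where unsampled losses become predictable. (ii) (Sec. 4) We show that $c^*>0$ if and only if the loss is degenerate given the auxiliary information, and we give spectral bounds on $c^*$. For thresholded cosine similarity we obtain a closed form. (iii) (Sec. 4) We deduce that the superiority of direct pair sampling depends on the estimator. Without auxiliary information and below $c^*$, discarding most observations first can reduce the best attainable variance by an arbitrarily large factor.

**Related work.** Work on incomplete $U$-statistics mostly varies the design while keeping the estimator linear [1, 4–7]. Prediction-assisted $U$-statistics are studied in [8], where the budget counts labelled observations. We are not aware of an earlier result deciding optimality among all valid estimators on a given sparse sample of pairs.

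Our tools come largely from community detection, where the Kesten–Stigum bound [9] plays a central role [10, 11]. The closest work is that of Mossel, Sly and Sohn [12]. For finitely many latent types, they show that short cycles govern the likelihood ratio whenever weak recovery is impossible. We borrow their truncation by posterior overlaps. We carry it over to arbitrary latent spaces with covariates and derive an efficiency bound from it.

For continuous latent positions, Eldan, Mikulincer and Pieters [17] obtain a Kesten–Stigum sufficient condition in a related geometric model, with a non-matching impossibility result. The recent sharp results of [18] concern growing dimension and degree. Theorem 3 gives an exact threshold at fixed dimension and bounded degree. Its proof combines conditioned and sub-Gaussian second moments [15, 16] with Beckner's inequality [20].

Our estimator adapts Des Raj's ordered estimator [3] and is analysed through the redundancy of mixtures [19]. The use of weak side information follows [13, 14].

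## 2 Background and preliminaries

### 2.1 Pairwise Poisson plans and Horvitz–Thompson estimation

Let $X_i=(Z_i,W_i)$ be i.i.d. on a standard Borel space. The vector $\mathbf W=(W_i)_{i\le N}$ is observed, while $\mathbf Z=(Z_i)_{i\le N}$ is seen only through sampled losses. Put $m(w,w')=\mathbb E[\ell(Z,Z')\mid W=w,W'=w']$. For a pair $e=(i,j)$, write $\ell_e,m_e,\rho_e$ for the corresponding values. The model does not depend on $N$, and we assume:

- **(A1)** The loss $\ell$ is symmetric, with values in $\{0,1\}$.
- **(A2)** The link is symmetric, $0<\rho_{\min}\le\rho\le\rho_{\max}<\infty$, and $\mathbb E\rho(W,W')=1$.
- **(A3)** The function $m$ is bounded away from $0$ and $1$.

Assumption (A1) covers the ranking loss and the false acceptance indicator of [1]. Under (A3), their optimal link $\rho^*\propto\sqrt m$ satisfies (A2).

The sample $S$ contains each pair independently with probability $\bar\pi_e=\bar n\rho_e/\bar N$, where $\bar n=cN$ and $N$ is large. We thus normalise the link by its expectation, where [1] uses its empirical mean. The *centred HT estimator*, also called the difference estimator, is

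$$\bar U=\frac1{\bar N}\Big(\sum_e m_e+\sum_{e\in S}\frac{\ell_e-m_e}{\bar\pi_e}\Big).$$

Independence of the inclusions gives

$$\bar n\,\mathbb E(\bar U-\widehat U_N)^2\longrightarrow V:=\mathbb E\Big[\frac{m_e(1-m_e)}{\rho_e}\Big].$$

Without auxiliary information, $V=m(1-m)$ is also the limit for the plain sample mean.

### 2.2 Valid estimators and predictability

The HT estimator is reliable whatever the losses happen to be, and we ask the same of its competitors. An estimator is a possibly randomised function of $\mathbf W$, $S$ and $(\ell_e)_{e\in S}$. A sequence of estimators is *valid* if its design bias is $o(N^{-1/2})$ and its design variance is $O(1/N)$, uniformly over $\mathbf W$ and over all 0–1 arrays of losses. It may be nonlinear and may be tuned to the true model. The best attainable risk is

$$\mathcal R(c)=\inf_{(T_N)\text{ valid}}\ \liminf_{N\to\infty}\ \bar n\,\mathbb E(T_N-\widehat U_N)^2\ \le V.$$

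To couple different budgets, put $a_e=N\rho_e/\bar N$. Give the pairs independent arrival times $\tau_e$, uniform on $[0,1/a_e]$, and let $S_s=\{e:\tau_e\le s\}$. Then $S=S_c$. Given $S$, the times of its elements are i.i.d. uniform on $[0,c]$, so they can be generated after sampling.

Let $\mathcal F_s$ be generated by $\mathbf W$ and by the pairs in $S_s$, with their times and losses. Define

$$p_e(s)=\mathbb P(\ell_e=1\mid\mathcal F_s),\qquad g_N(s)=\mathbb E\Big[\frac{(p_e(s)-m_e)^2}{\rho_e}\Big].$$

The nondecreasing function $g_N$ measures how much better the sample predicts a loss than $\mathbf W$ alone does. The *critical budget* is

$$c^*=\sup\{s\ge0:\ g_N(s)\to0\}.$$

## 3 Survey sampling & optimal estimation

### 3.1 Sampled pairs as auxiliary information

A *working model* $M$ is a law on 0–1 arrays $(y_e)$, given $\mathbf W$. Its predictions are

$$q_e(s)=M\big(y_e=1\mid y_f=\ell_f\text{ for all }f\in S_s\big).$$

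We use one fixed mixture of block models. Fix refining finite partitions that generate the $\sigma$-field of the auxiliary space. A block model assigns each observation independently to one of finitely many classes, with positive rational probabilities depending on the cell of $W_i$ in one of these partitions. It then draws the $y_e$ independently, with rational probabilities in $(0,1)$ depending on the two classes.

Enumerate these models as $M_1,M_2,\dots$, take $M=\sum_j2^{-j}M_j$, and set

$$\widetilde U=\frac1{c\bar N}\Big[\sum_e\int_0^c q_e(s)\,ds+\sum_{e\in S}\Big(\frac1{a_e}-\tau_e\Big)\big(\ell_e-q_e(\tau_e-)\big)\Big].$$

Each sampled loss corrects a prediction made from the earlier ones. No additional loss is evaluated.

**Proposition 1** (A universal unbiased estimator). *For every array of losses, $\widetilde U$ is exactly design-unbiased, with design variance at most $1/(\bar n\rho_{\min})$. Under (A1)–(A3),*

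$$\bar n\,\mathbb E(\widetilde U-\widehat U_N)^2\le V-\frac1c\int_0^cg_N(s)\,ds+o(1).$$

*Moreover, $\limsup_N\bar n\,\mathbb E(\widetilde U-\widehat U_N)^2\to0$ as $c\to\infty$.*

All proofs are in the Appendix.

### 3.2 The phase transition

Proposition 1 shows that predictability is sufficient for an improvement. Necessity is less evident, since an estimator might accumulate a vanishing amount of information about each of the $\bar N$ pairs. The main theorem rules this out.

**Theorem 1** (Optimality threshold). *Assume (A1)–(A3).*

*(i) If $0<c<c^*$, then $\mathcal R(c)=V$. Both $\bar U$ and $\widetilde U$ attain this value.*

*(ii) If $c>c^*$, then $\mathcal R(c)<V$. More precisely, $\liminf_N\bar n\,\mathbb E(\widetilde U-\widehat U_N)^2<V$.*

Below $c^*$, the dependence among sampled losses is asymptotically carried by short cycles of the sample graph. These are too few to reveal a perturbation of order $N^{-1/2}$ in the losses. The estimation problem is therefore as hard as if the losses were independent.

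## 4 Locating the critical budget

### 4.1 Spectral bounds

Consider the standardised loss

$$K(x,x')=\frac{\ell(z,z')-m(w,w')}{\sqrt{m(w,w')(1-m(w,w'))}},\qquad x=(z,w).$$

We call the loss *degenerate* if $\mathbb E[K(X,X')\mid X,W']=0$ almost surely. Without auxiliary information, this means that all observations have the same expected loss against a random partner.

Let $\mu$ be the law of $\omega=(W,Z,\tilde Z)$, where $Z,\tilde Z$ are independent copies given $W$, and write $\tilde x=(\tilde z,w)$. Define

$$H(\omega_1,\omega_2)=\rho(w_1,w_2)\,K(x_1,x_2)\,K(\tilde x_1,\tilde x_2).$$

Let $\|H\|$ and $\|\rho\|$ be the $L^2$ operator norms of these two kernels.

**Theorem 2** (Percolation and Kesten–Stigum bounds). *Assume (A1)–(A3). If the loss is not degenerate, then $c^*=0$. If it is degenerate, then*

$$\frac1{2\|\rho\|}\le c^*\le\frac1{2\|H\|}.$$

*Furthermore, $\liminf_Ng_N(c)>0$ for all $c>0$ in the first case, and for all $c>1/(2\|H\|)$ in the second. At these budgets, Theorem 1(ii) holds with $\limsup$ in place of $\liminf$.*

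From now on there is no auxiliary information, so that $\rho=1$ and $\|H\|=\|K\|^2$.

**Example 1: two clusters.** Let $Z$ be uniform on $\{-1,1\}$ and $\ell(z,z')=\mathbb I\{z=z'\}$. Both bounds equal $1/2$, and the risk jumps there: $\mathcal R(c)=1/4$ for $c<1/2$, while $\mathcal R(c)=0$ for $c>1/2$.

**Example 2: a parity loss.** Let $Z=(u,v)$ be uniform on $\mathbb F_2^r\times\mathbb F_2^r$ and $\ell(z,z')=(u+u')\cdot(v+v')\bmod2$. The upper bound of Theorem 2 is $(4^r-1)/2$, yet $c^*\le4r$. So this bound does not give $c^*$ in general.

### 4.2 False acceptance on the sphere

The face verification experiment of [1] counts impostor pairs whose normalised embeddings are too close. Its idealised version takes $Z$ uniform on $\mathbb S^{d-1}$, $d\ge2$, and

$$\ell(z,z')=\mathbb I\{\langle z,z'\rangle>t\},\qquad U=\mathbb E\ell(Z,Z'),\qquad -1<t<1.$$

**Theorem 3** (Exact critical budget). *Put*

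$$c_d(t)=\frac{2\pi\,U(1-U)}{(1-t^2)^{d-1}}\left(\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\right)^2.$$

*If $|t|\le1/\sqrt d$, then $c^*=c_d(t)$. For every $t$, we have $c_d(t)/\kappa\le c^*\le c_d(t)$, where $\kappa=\sup_{j\ge0}C_j^{d/2}(t)^2/C_j^{d/2}(1)$ and the $C_j^{d/2}$ are Gegenbauer polynomials.*

For large $d$, the exact formula covers acceptance rates from about 16% to 84%. The 10% level used in [1] falls under the two-sided bound. At $t=0$ the values are:

| $d$ | 2 | 3 | 4 | 64 | 512 |
|---|---|---|---|---|---|
| $c^*$ | $\pi^2/8$ | $2$ | $9\pi^2/32$ | $\approx49.9$ | $\approx401.7$ |

Thus, for $d=512$ and $t=0$, no valid estimator asymptotically improves on the sample mean of $400N$ random pairs. With $402N$ pairs, $\widetilde U$ does.

### 4.3 Sampled pairs *vs* sampled observations

**Corollary 1** (Discarding observations can help). *Consider a degenerate loss without auxiliary information, and let $c,\varepsilon>0$. There is $\alpha\in(0,1)$ for which the following plan admits a valid, exactly unbiased estimator $T_N$ with $\limsup_N\bar n\,\mathbb E(T_N-\widehat U_N)^2\le\varepsilon$. Keep $\lfloor\alpha N\rfloor$ random observations, then draw among them a Bernoulli sample of pairs of expected size at most $\bar n$.*

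In this setting the optimal Poisson plan of [1] is uniform. For $c<c^*$, Theorem 1 shows that no valid estimator on that plan gets below $V$. Concentrating the same budget on fewer observations takes the sample above its critical density.

## 5 Conclusion & perspectives

For 0–1 losses, a single threshold decides whether centred HT estimation makes full use of a linear sample of pairs. Several questions remain open. We have not treated $c=c^*$ or real-valued losses, and we have not found $\mathcal R(c)$ above the threshold in general. Between $c^*$ and the spectral bound, the improvement is proved along a subsequence of population sizes. Finally, the budget counts loss evaluations only, and we do not claim that the universal mixture can be computed efficiently. Any tractable working model of full support can replace it without affecting validity.

## Organisation of the appendix

- Appendix A fixes notation and proves an entropy inequality.
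- Appendix B proves the results. The proof of Theorem 1 uses Theorem 2, which is proved independently.

## A Notations and an entropy inequality

Constants $C$ never depend on $N$. We write $K_e=K(X_i,X_j)$ and $\ell_S=(\ell_e)_{e\in S}$, and put

$$\|u\|_s^2=\frac1{\bar N}\sum_e\mathbb E\big[u_e(s)^2/\rho_e\big].$$

Thus $\|p-m\|_s^2=g_N(s)$ and $\|\ell-p\|_s^2=V-g_N(s)$. By (A2)–(A3), $g_N(s)$ is within constant factors of $\mathbb E\big[\mathbb E[K_e\mid\mathcal F_s]^2\big]$. A pair that has not yet arrived has hazard rate $1/b_e(s)\ge a_e$, where $b_e(s)=1/a_e-s$.

Let $\mathbb P$ denote the law of the data $(\mathbf W,S,\ell_S)$. Let $\mathbb P^\circ$ be their law when the losses are independent Bernoulli$(m_e)$ given $\mathbf W$. Put

$$Y_e=\mathbb I\{e\in S\}\frac{\ell_e-m_e}{\sqrt{m_e(1-m_e)}}.$$

Under $\mathbb P^\circ$ and given $\mathbf W$, the $Y_e$ are independent and centred, with variances $\bar\pi_e$.

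Let $\mathbb E_{\mathbf z}$ integrate against the law of $\mathbf Z$ given $\mathbf W$. For $e\in S$, the factor $1+K_e(\mathbf z)Y_e$ vanishes if $\mathbf z$ contradicts the observed loss. Otherwise it equals the inverse of the Bernoulli$(m_e)$ probability of that loss. Hence

$$L:=\frac{d\mathbb P}{d\mathbb P^\circ}=\mathbb E_{\mathbf z}L(\mathbf z),\qquad L(\mathbf z)=\prod_e\big(1+K_e(\mathbf z)Y_e\big).\tag{1}$$

For a degenerate loss, integrating out a vertex of degree one gives

$$\bar K_A:=\mathbb E_{\mathbf z}\prod_{e\in A}K_e(\mathbf z)=0\quad\text{whenever the edge set }A\text{ has a leaf.}\tag{2}$$

**Lemma 1.** *Let $B$ be a random variable such that $(\mathbf Z,B)$ is independent of $\tau$ given $\mathbf W$, and put $p_e^B(s)=\mathbb P(\ell_e=1\mid\mathcal F_s,B)$. For a working model with predictions $q$ and marginal $M_S$ on $S=S_c$,*

$$\int_0^c\|p^B-q\|_s^2\,ds\le\frac{\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\ell_S\mid\mathbf W,B,\tau)\,\big\|\,M_S\big)}{2N\rho_{\min}^2}.$$

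*Proof.* Reveal the losses in order of arrival. By the chain rule and Pinsker's inequality, the numerator is at least

$$2\,\mathbb E\sum_{e\in S}\big(p^B_e(\tau_e-)-q_e(\tau_e-)\big)^2.$$

Both predictions equal $\ell_e$ after $\tau_e$. By the compensation formula for the arrivals, this expression is therefore at least $2\sum_e\int_0^c\mathbb E[a_e(p^B_e(s)-q_e(s))^2]\,ds$. Finally, $a_e\ge N\rho_{\min}^2/(\bar N\rho_e)$. ∎

## B Technical proofs

### B.1 Proof of Proposition 1

Fix $\mathbf W$ and the array of losses. The processes $I_e(s)=\mathbb I\{\tau_e\le s\}-\int_0^{s\wedge\tau_e}du/b_e(u)$ are orthogonal martingales. Since $q_e=\ell_e$ after $\tau_e$,

$$\widetilde U-\widehat U_N=\frac1{c\bar N}\sum_e\int_0^cb_e(s)\big(\ell_e-q_e(s-)\big)\,dI_e(s).$$

This has mean zero and variance $(c\bar N)^{-2}\sum_e\int_0^cb_e(s)\,\mathbb E(\ell_e-q_e(s))^2ds$. The bound $b_e\le\bar N/(N\rho_e)$ gives the first claim. Averaging over the model and using orthogonality, it also gives

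$$\bar n\,\mathbb E(\widetilde U-\widehat U_N)^2\le\frac1c\int_0^c\|\ell-q\|_s^2\,ds=\frac1c\int_0^c\big(V-g_N(s)+\|p-q\|_s^2\big)ds.\tag{3}$$

Fix $\varepsilon>0$ and a small rational $\delta>0$. By martingale convergence, there is a map $\chi$ with finitely many values, say $k$, such that $\ell(Z,Z')$ agrees with a symmetric 0–1 function of $(\chi(Z),\chi(Z'))$ with probability at least $1-\delta$. Replace the values of that function by $\delta$ and $1-\delta$. For $\delta$ small enough, the resulting probabilities predict $\ell$ with expected logarithmic loss at most $\varepsilon$.

Martingale convergence also provides positive rational class probabilities $\alpha(\cdot\mid w)$, constant on the cells of one partition, such that

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\chi(Z)\mid W)\,\|\,\alpha(\cdot\mid W)\big)\le\varepsilon.$$

These choices define a block model $M_j$, with $j$ independent of $N$ and $c$, and $M\ge2^{-j}M_j$. Compare the joint laws of classes and sampled losses, then marginalise the classes. This yields

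$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\ell_S\mid\mathbf W,\tau)\,\|\,M_S\big)\le j\log2+N\varepsilon+\rho_{\max}\bar n\varepsilon.$$

Since $\varepsilon$ is arbitrary, Lemma 1 with constant $B$ gives $\int_0^c\|p-q\|_s^2ds\to0$. With (3), this proves the second claim.

Keeping only the class assignment $(\chi(Z_i))_i$ in $M_j$ gives

$$\mathbb E[-\log M_S(\ell_S)]\le j\log2+N(\log k+\varepsilon)+\rho_{\max}\bar n\varepsilon.$$

Apply Lemma 1 with $B=\mathbf Z$, so that $p^B=\ell$. The upper limit of (3) is then at most $C((\log k+\varepsilon)/c+\varepsilon)$, where $C$ depends only on $\rho$. Let $c\to\infty$, then $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 1

For (ii), choose $c_1\in(c^*,c)$. Then $\limsup_Ng_N(c_1)>0$ and $\int_0^cg_N\ge(c-c_1)g_N(c_1)$, so Proposition 1 applies.

For (i), only the lower bound remains to be proved. Fix $c<c'<c^*$. By Theorem 2, the loss is degenerate and $2c\|H\|<1$. Define the overlap of two configurations by

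$$Q=\frac1{\bar N}\sum_e\rho_eK_e(\mathbf z)K_e(\tilde{\mathbf z}).$$

**Lemma 2.** *If $\mathbf z,\tilde{\mathbf z}$ are independent draws from the posterior given $\mathcal F_c$, then $\mathbb EQ^2\to0$.*

*Proof.* Put $u_{ef}=\mathbb E[K_e\mid\mathcal F_c,\ell_f]$. Since $K$ is bounded,

$$\mathbb EQ^2=\frac1{\bar N^2}\sum_{e,f}\mathbb E\big[\rho_e\rho_f\,\mathbb E[K_eK_f\mid\mathcal F_c]^2\big]\le\frac C{\bar N^2}\sum_{e,f}\mathbb Eu_{ef}^2.$$

Let $A_f$ be the event that $f$ is the first arrival after time $c$ and that $\tau_f\le c+1/N$. These events are disjoint, and each is independent of $\mathbf Z$ given $\mathcal F_c$. Each hazard rate is of order $N/\bar N$, so $\mathbb P(A_f\mid\mathcal F_c)\ge1/(C\bar N)$ when $f\notin S_c$.

For large $N$, the variable $u_{ef}\mathbb I_{A_f}$ is $\mathcal F_{c'}$-measurable. Therefore

$$\mathbb E[u_{ef}^2\mathbb I_{A_f}]=\mathbb E[u_{ef}K_e\mathbb I_{A_f}]=\mathbb E\big[u_{ef}\,\mathbb E[K_e\mid\mathcal F_{c'}]\,\mathbb I_{A_f}\big].$$

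By Cauchy–Schwarz, the left side is at most $\mathbb E\big[\mathbb E[K_e\mid\mathcal F_{c'}]^2\mathbb I_{A_f}\big]$. Sum over $f$ and use $\mathbb P(f\in S_c)=O(1/N)$. This gives $\mathbb EQ^2\le Cg_N(c')+C/N\to0$. ∎

**Lemma 3.** *Let $\mathbf z,\tilde{\mathbf z}$ be independent draws from the prior given $\mathbf W$. For every $0<b<1/(2\|H\|)$ there are $\delta,C>0$ such that $\Pr(N|Q|>x)\le Ce^{-bx}$ for $0\le x\le\delta N$.*

*Proof.* Here $N(N-1)Q=\sum_{i\ne j}H(\omega_i,\omega_j)$ with $\omega_i$ i.i.d. of law $\mu$. The kernel $H$ is bounded and canonical, meaning that it is centred in each variable.

We use the following consequence of [21] and of decoupling [22]. There is a universal constant $C_0$ such that every bounded symmetric canonical kernel $R$ satisfies

$$\Pr\Big(\Big|\sum_{i\ne j}R(\omega_i,\omega_j)\Big|>u\Big)\le C_0\exp\Big(-\frac1{C_0}\min\Big\{\frac u{N\|R\|_2},\Big(\frac{u^2}{N\|R\|_\infty^2}\Big)^{1/3},\Big(\frac u{\|R\|_\infty}\Big)^{1/2}\Big\}\Big).$$

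Choose $\gamma\in(0,1)$ with $(1-\gamma)^2>2b\|H\|$. Write $H=H_0+R$, where $H_0$ is a finite part of the spectral expansion and $\|R\|_2\le\gamma/(2C_0b)$. The vector $\Phi$ of eigenfunctions appearing in $H_0$ is bounded and centred, with identity covariance. In particular, $R$ is bounded and canonical.

Take $u=\gamma(N-1)x$. For $x\le\delta N$, the last two terms of the minimum are at least $x\delta^{-1/3}/C$ and $x\delta^{-1/2}/C$. For small $\delta$, the probability above is thus at most $C_0e^{-bx}$.

For the finite-rank part,

$$\Big|\sum_{i\ne j}H_0(\omega_i,\omega_j)\Big|\le\|H\|\,\Big|\sum_i\Phi(\omega_i)\Big|^2+CN.$$

Bernstein's inequality, applied on a sufficiently fine finite net of directions, gives $\Pr(|\sum_i\Phi(\omega_i)|^2>Ny)\le Ce^{-(1-\gamma)y/2}$ when $y/N$ is small. After decreasing $\delta$, the finite-rank part therefore exceeds $(1-\gamma)(N-1)x$ with probability at most $Ce^{-(1-\gamma)^2x/(2\|H\|)}\le Ce^{-bx}$. ∎

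We now approximate the likelihood ratio (1) by its low-degree part

$$F=\sum_{|A|\le D}\bar K_A\prod_{e\in A}Y_e.$$

Let $J$ count the leafless subsets of $S$ with at most $D$ edges. By (2), $|F|\le C_DJ$. A union of two leafless graphs is leafless, so it has at least as many edges as vertices. Since $\bar\pi_e=O(1/N)$, it follows that $\mathbb EJ^2\le C_D$. Thus $F$ is bounded in $L^2$ under both $\mathbb P$ and $\mathbb P^\circ$.

**Lemma 4.** *There are $r>1$, a constant $C$ and events $G$ with $\mathbb P(G)\to1$ such that, for every $D$,*

$$\limsup_N\ \mathbb E^\circ(L\,\mathbb I_G-F)^2\le Cr^{-D}.$$

*Proof.* Choose $r>1$ and $b$ with $rc<b<1/(2\|H\|)$, and take $\delta$ from Lemma 3. Let $G$ be the event that the posterior probability of $\{|Q|>\delta\}$ is at most $\eta_N$. By Lemma 2, $\mathbb P(G)\to1$ if $\eta_N\to0$ slowly enough. On $G$,

$$(1-\eta_N)L^2\le\mathbb E_{\mathbf z,\tilde{\mathbf z}}\big[L(\mathbf z)L(\tilde{\mathbf z})\,\mathbb I\{|Q|\le\delta\}\big].$$

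Put $x_e=\bar\pi_eK_e(\mathbf z)K_e(\tilde{\mathbf z})$, and let $s_j$ be the $j$-th elementary symmetric polynomial in the $x_e$. With $\mathbf z,\tilde{\mathbf z}$ drawn from the prior, independence of the $Y_e$ gives

$$(1-\eta_N)\,\mathbb E^\circ[L^2\mathbb I_G]\le\mathbb E\Big[\mathbb I\{|Q|\le\delta\}\sum_js_j\Big],\qquad \mathbb E^\circ F^2=\mathbb E^\circ[LF]=\mathbb E\sum_{j\le D}s_j.$$

We have $\sum_ex_e=cNQ$ and $\sum_ex_e^2\le C$. For complex $\zeta$ of modulus $r$ and real $x$, $|1+\zeta x|\le\exp(x\operatorname{Re}\zeta+r^2x^2/2)$. Cauchy's estimate for $\prod_e(1+\zeta x_e)$ then yields

$$|s_j|\le Cr^{-j}e^{rcN|Q|}.$$

By Lemma 3, the terms with $j>D$ contribute at most $Cr^{-D}$ on $\{|Q|\le\delta\}$. The terms with $j\le D$ are $O(N^D)$, and $\Pr(|Q|>\delta)\le Ce^{-b\delta N}$. Consequently

$$\mathbb E^\circ[L^2\mathbb I_G]\le\mathbb E^\circ F^2+Cr^{-D}+o(1).$$

Since $F$ is bounded in $L^2(\mathbb P)$, we also have $\mathbb E^\circ[L\mathbb I_GF]=\mathbb E^\circ F^2+o(1)$. Expanding the square finishes the proof. ∎

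**Perturbing the losses.** Fix $h\in\mathbb R$ and put $\theta=h/\sqrt{\bar n}$. If $h\ge0$, change each zero of the full array into a one, independently, with probability $\theta m_e/\rho_e$. If $h<0$, change each one into a zero with probability $|\theta|(1-m_e)/\rho_e$. In both cases, the mean of $\ell_e$ given $\mathbf W$ changes by $\theta m_e(1-m_e)/\rho_e$.

Let $\mathcal N$ be the induced Markov kernel on the data, and put $\mathbb P_h=\mathcal N\mathbb P$. For independent losses,

$$\mathcal N\mathbb P^\circ=\Lambda_h\mathbb P^\circ,\qquad\Lambda_h=\prod_{e\in S}\Big(1+\theta\,\frac{\ell_e-m_e}{\rho_e}\Big),\qquad\mathbb E^\circ\Lambda_h^2\le e^{h^2/\rho_{\min}}.$$

In the total variation norm on signed measures,

$$\begin{aligned}
\|\mathbb P_h-\mathcal N(F\mathbb P^\circ)\|&\le\mathbb E^\circ|L-F|\le\mathbb P(G^c)+\mathbb E^\circ|L\mathbb I_G-F|,\\
\|\mathcal N(F\mathbb P^\circ)-F\Lambda_h\mathbb P^\circ\|&\le C_D|\theta|\,\mathbb EJ,\\
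\|F\Lambda_h\mathbb P^\circ-\mathbb I_G\Lambda_h\mathbb P\|&\le\big(\mathbb E^\circ\Lambda_h^2\cdot\mathbb E^\circ(L\mathbb I_G-F)^2\big)^{1/2}.
\end{aligned}$$

For the second line, the norm is at most the expected absolute change in $F$ caused by the perturbation. There are at most $J$ nonzero terms in $F$, each bounded, and each changes with probability $O(D|\theta|)$. Letting $N\to\infty$ and then $D\to\infty$ gives

$$\|\mathbb P_h-\mathbb I_G\Lambda_h\mathbb P\|\to0.\tag{4}$$

Put $\bar m=\bar N^{-1}\sum_em_e$ and $\Delta_N=\bar n^{-1/2}\sum_{e\in S}(\ell_e-m_e)/\rho_e$. Degeneracy makes the variables $\ell_e-m_e$ uncorrelated, so in the unperturbed model

$$\mathbb E(\widehat U_N-\bar m)^2=O(N^{-2}).\tag{5}$$

Given the population, $\Delta_N$ is a sum of independent terms of size $O(N^{-1/2})$. Its mean $\sqrt{\bar n}(\widehat U_N-\bar m)$ tends to $0$ and its variance tends to $V$, in probability. Hence $\Delta_N$ converges in law to a centred Gaussian $\Delta$ of variance $V$. Taylor expansion gives

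$$\log\Lambda_h=h\Delta_N-h^2V/2+o_{\mathbb P}(1).\tag{6}$$

**The variance bound.** Let $T_N$ be valid, and put $\xi_N=\sqrt{\bar n}(T_N-\bar m)$. Apply validity to the perturbed array. For every fixed $h$, this gives $\mathbb E_h\xi_N\to hV$ and $\mathbb E_h\xi_N^2=O(1)$.

Take a subsequence realising $\liminf\mathbb E\xi_N^2$ along which $(\xi_N,\Delta_N)$ converges in law to some $(\xi,\Delta)$. By (4), (6), Le Cam's third lemma and uniform integrability,

$$\mathbb E\big[\xi\,e^{h\Delta-h^2V/2}\big]=hV\qquad\text{for all }h.$$

Since $\mathbb E\xi^2<\infty$, we may differentiate at $h=0$ and obtain $\mathbb E[\xi\Delta]=V$. By Fatou's lemma and Cauchy–Schwarz, $\liminf\mathbb E\xi_N^2\ge\mathbb E\xi^2\ge V$. By (5), replacing $\bar m$ with $\widehat U_N$ does not change this lower limit. ∎

### B.3 Proof of Theorem 2

We use the fact that any $\mathcal G$-measurable statistic $\zeta$ satisfies

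$$\mathbb E\big[\mathbb E[K_{12}\mid\mathcal G]^2\big]\ge(\mathbb E[K_{12}\zeta])^2/\mathbb E\zeta^2.\tag{7}$$

**Non-degenerate losses.** Put $a(x,w')=\mathbb E[K(x,X')\mid W'=w']$ and

$$v(w,w',w'')=\mathbb E[a(X,w')a(X,w'')\mid W=w].$$

For each $w$, this is the kernel of $A_w^*A_w$, where $A_w$ has kernel $(z,w')\mapsto a((z,w),w')$. Hence $v\ne0$ in $L^2$. The statistic

$$\zeta=\sum_{j\ge3}\mathbb I\{(1,j)\in S\}\,K_{1j}\,v(W_1,W_2,W_j)$$

has bounded second moment, and $\mathbb E[K_{12}\zeta]\to2c\,\mathbb E[\rho_{13}\,v(W_1,W_2,W_3)^2]>0$. By (7), $\liminf g_N(c)>0$.

**The percolation bound.** Suppose that the loss is degenerate and $\beta=2c\|\rho\|<1$. The expected number of sampled paths of length $k$ from a given vertex is at most $\beta^k$. So vertices $1$ and $2$ are connected with probability at most $\sum_k\beta^k/(N-1)$. Their components contain a cycle with probability at most $C\sum_kk\beta^k/N$.

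Outside these events, the two components together with the edge $(1,2)$ form a tree. The posterior factorises over components, and expanding (1) and using (2) gives $\mathbb E[K_{12}\mid\mathcal F_c]=0$. Thus $g_N(c)=O(1/N)$.

**The Kesten–Stigum bound.** Suppose that the loss is degenerate and $\beta=2c\|H\|>1$. We first add weak side information, then remove it.

Products $f(\omega)=\varphi(z,w)\psi(\tilde z,w)$ with $|\varphi|,|\psi|\le1$ span a dense subspace of $L^2(\mu)$. Choose one whose projection $f_*$ on the top eigenspace of $H^2$ is nonzero. For $\varepsilon\in(0,1)$, reveal conditionally independent signs $B_i$ with $\mathbb E[B_i\mid X_i]=\varepsilon\varphi(X_i)$. The constants below do not depend on $\varepsilon$ or on the depth $k$.

At any fixed depth, the marked neighbourhoods of vertices $1$ and $2$ converge in total variation to two independent Galton–Watson trees, by Poisson approximation. The children of a vertex of type $x$ form a Poisson process of intensity $2c\rho(w,w')P(dx')$, where $P$ is the law of $X$.

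Write $\mathcal K_{w,w'}u(z)=\int K((z,w),(y,w'))\,u(y)\,P(dy\mid w')$. On the trees, define the observable functions

$$\xi_i^0=B_i\,\psi(\cdot,W_i),\qquad\xi_i^{k+1}=\sum_{j\text{ child of }i}K_{ij}\,\mathcal K_{W_i,W_j}\xi_j^k,$$

and their moments

$$\Theta_k(w,z,\tilde z)=\mathbb E[\xi_i^k(\tilde z)\mid X_i=(z,w)],\qquad\Gamma_k(w,z,\tilde z)=\mathbb E[\xi_i^k(z)\xi_i^k(\tilde z)\mid W_i=w].$$

Since the loss is binary, $K^2-1$ equals $K$ times a function of $(w,w')$. Degeneracy therefore gives $\mathbb E[K(X,X')^2\mid W,X']=1$. The mean and covariance formulas for Poisson sums now yield $\Theta_k=\varepsilon(2cH)^kf$ and

$$\Gamma_{k+1}(w,z,\tilde z)=\int\Theta_{k+1}(w,y,z)\,\Theta_{k+1}(w,y,\tilde z)\,P(dy\mid w)+2c\,H\Gamma_k(w,z,\tilde z).$$

The bounded kernel $H$ maps $L^2$ to bounded functions, so $|\Theta_k|\le C\varepsilon\beta^k$. Iterating the recursion in $L^2$ gives $\|\Gamma_k\|_2\le\beta^k+C\varepsilon^2\beta^{2k}$. Using the recursion once more gives the same bound pointwise up to a constant, including at $z=\tilde z$.

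Choose $k$ with $\beta^k\ge\varepsilon^{-2}$, and put

$$\zeta=\rho_{12}\int\xi_1^k(z)\,\mathcal K_{W_1,W_2}\xi_2^{k+1}(z)\,P(dz\mid W_1).$$

Independence of the trees gives $\mathbb E\zeta^2\le C\varepsilon^4\beta^{4k+2}$ and

$$\mathbb E[K_{12}\zeta]=\langle\Theta_k,H\Theta_{k+1}\rangle=\varepsilon^2(2c)^{2k+1}\|H^{k+1}f\|_2^2\ge\varepsilon^2\beta^{2k+1}\|H\|\,\|f_*\|_2^2.$$

By (7), the conditional expectation of $K_{12}$ given the observed trees has mean square bounded below independently of $\varepsilon$. It is a bounded function of the two neighbourhoods, so the bound transfers to the sample graph. Thus $\liminf_N\|p^B-m\|_c^2\ge\gamma$ for some $\gamma>0$ independent of $\varepsilon$.

Now fix $c'>c$. Apply Lemma 1 at budget $c'$, with the true law of the losses as working model. Its numerator is the mutual information

$$I(B;\ell_{S_{c'}}\mid\mathbf W,\tau)\le I(B;\mathbf Z\mid\mathbf W)\le N\varepsilon^2.$$

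By monotonicity and orthogonality,

$$(c'-c)\,g_N(c')\ge\int_c^{c'}\big(\|p^B-m\|_s^2-\|p^B-p\|_s^2\big)ds\ge(c'-c)\gamma-C\varepsilon^2-o(1).$$

For small $\varepsilon$, this gives $\liminf g_N(c')>0$. The last assertion of the theorem follows from Proposition 1. ∎

### B.4 Proof of Theorem 3

Let $\sigma$ be the uniform probability measure on the sphere. Write $C_j=C_j^{d/2}$ and $h_j=C_j(1)=\binom{j+d-1}j$. We use standard Gegenbauer identities [23, §4.7].

**The spectrum.** The loss is degenerate by rotation invariance. Let $P_k$ be the zonal polynomial of degree $k$ on $\mathbb S^{d-1}$, with $P_k(1)=1$. It satisfies

$$\big((1-y^2)^{\frac{d-1}2}P_k'\big)'=-k(k+d-2)(1-y^2)^{\frac{d-3}2}P_k,\qquad P_k'=\frac{k(k+d-2)}{d-1}\,\frac{C_{k-1}}{h_{k-1}}.$$

Integrate over $[t,1]$ and apply the Funk–Hecke formula. The eigenvalue of $K$ on harmonics of degree $k\ge1$ is

$$\lambda_k=\lambda\,\frac{C_{k-1}(t)}{h_{k-1}},\qquad\lambda=\frac{\Gamma(d/2)\,(1-t^2)^{(d-1)/2}}{2\sqrt\pi\,\Gamma((d+1)/2)\sqrt{U(1-U)}}.$$

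Since $|C_j|\le h_j$ on $[-1,1]$, we have $\|K\|=\lambda$. Theorem 2 gives $c^*\le1/(2\lambda^2)=c_d(t)$.

**An entropy bound on the overlap.** Beckner's inequality [20] states that a function $u=\sum_{k\ge1}u_k$ on $\mathbb S^{d-1}$, with $u_k$ a spherical harmonic of degree $k$, satisfies

$$\log\int e^u\,d\sigma\le\frac12\sum_{k\ge1}\binom{k+d-2}{k-1}\|u_k\|_2^2.$$

The binomial coefficient is $h_{k-1}$, and $h_{k-1}\lambda_k^2\le\kappa\lambda^2$. Therefore $\log\int e^{Kf}d\sigma\le\kappa\lambda^2\|f\|_2^2/2$ for every $f\in L^2$.

For a probability measure $\eta$, put $K\eta=\int K(z,\cdot)\,\eta(dz)$. The variational formula for relative entropy gives $\langle K\eta,f\rangle\le\mathrm{KL}(\eta\|\sigma)+\kappa\lambda^2\|f\|_2^2/2$. Optimising over $f$,

$$\|K\eta\|_2^2\le2\kappa\lambda^2\,\mathrm{KL}(\eta\|\sigma).\tag{8}$$

Now let $\nu$ be a law on pairs $(z,\tilde z)$ whose two marginals are $\sigma$. Disintegrate one copy of $\nu$ on its second coordinate and the other on its first:

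$$\iint H\,d\nu\,d\nu=\iint\Big(\int K(z,y)\,\nu(dz\mid\tilde z)\Big)\Big(\int K(\tilde z,\tilde y)\,\nu(d\tilde y\mid y)\Big)\sigma(d\tilde z)\,\sigma(dy).$$

Apply Cauchy–Schwarz, then (8) to each conditional law. This gives

$$\iint H\,d\nu\,d\nu\le2\kappa\lambda^2\,\mathrm{KL}(\nu\|\sigma\otimes\sigma).\tag{9}$$

**The second moment.** Let $c\le1/(2\kappa\lambda^2)$. Let $A$ be the event that the empirical measure of $\mathbf Z$ is within Wasserstein distance $\varepsilon$ of $\sigma$, so that $\Pr(A)\to1$. Put $L_A=\mathbb E_{\mathbf z}[L(\mathbf z)\mid A]$. By convexity of relative entropy and Jensen's inequality,

$$\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\le\log\mathbb E^\circ L_A^2+CN\Pr(A^c).$$

Using $1+x\le e^x$ in (1),

$$\mathbb E^\circ L_A^2\le\Pr(A)^{-2}\,\mathbb E\big[e^{cNQ}\,\mathbb I\{\mathbf z\in A,\ \tilde{\mathbf z}\in A\}\big].$$

Let $H^*$ be the upper semicontinuous envelope of $H$, and let $\nu_N$ be the empirical law of the $(z_i,\tilde z_i)$. Then $Q\le\iint H^*d\nu_Nd\nu_N+C/N$. Sanov's theorem and Varadhan's upper bound give

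$$\limsup_N\frac1N\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\le\sup_\nu\Big\{c\iint H^*d\nu\,d\nu-\mathrm{KL}(\nu\|\sigma\otimes\sigma)\Big\},$$

where both marginals of $\nu$ are within $\varepsilon$ of $\sigma$.

By compactness and upper semicontinuity, the supremum decreases, as $\varepsilon\to0$, to the supremum over laws with uniform marginals. For those laws, $H^*=H$ almost everywhere for $\nu\otimes\nu$, because $\langle Z,Z'\rangle$ has no atom. By (9), the limit is at most zero. Hence $\mathrm{KL}(\mathbb P\|\mathbb P^\circ)=o(N)$.

Apply Lemma 1 with independent Bernoulli$(U)$ losses as working model. Here $\|p-q\|_s^2=g_N(s)+O(1/N)$, so $\int_0^cg_N\to0$. By monotonicity, $c^*\ge c$. This proves $c^*\ge c_d(t)/\kappa$.

**The constant $\kappa$ equals one when $t^2\le1/d$.** We must show that $C_j(t)^2\le h_j$ for all $j$. For $j\le2$ this follows from $C_0=1$, $C_1(t)=dt$ and $|C_2(t)|=\frac d2|(d+2)t^2-1|\le\frac d2$.

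Let $j\ge3$ and $a=d/2\ge1$. The function $y(\vartheta)=(\sin\vartheta)^aC_j(\cos\vartheta)$ solves

$$y''+\phi\,y=0,\qquad\phi=(j+a)^2-\frac{a(a-1)}{\sin^2\vartheta}.$$

The energy $E=\phi y^2+y'^2$ has derivative $\phi'y^2$, so it is maximal at $\pi/2$. When $\cos^2\vartheta\le1/d$, we have $\phi\ge j(j+d)$ and $(\sin\vartheta)^{-d}\le(1-1/d)^{-d/2}\le2$. Hence

$$\frac{C_j(t)^2}{h_j}\le2r_j,\qquad r_j:=\frac{E(\pi/2)}{j(j+d)\,h_j}.$$

With rising factorials, $|C_{2i}(0)|=(a)_i/i!$, $|C'_{2i+1}(0)|=2(a)_{i+1}/i!$ and $h_j=(2a)_j/j!$. For $j=2i\ge4$, these identities give

$$r_j=\Big(1+\frac a{j(j+d)}\Big)\frac{(a)_i}{(a+\frac12)_i}\,\frac{(\frac12)_i}{i!}\le\frac98\cdot\frac38<\frac12.$$

For $j=2i+1\ge3$, they give

$$r_j=\frac{(a)_{i+1}}{(a+\frac12)_{i+1}}\,\frac{(\frac12)_i}{i!}\le\frac12.$$

Thus $\kappa=1$. ∎

### B.5 Proof of Corollary 1 and of the examples

Let $\widehat U_I$ be the average loss over the pairs within a uniformly random subset $I$ of at least $\lfloor\alpha N\rfloor$ observations. It is design-unbiased for $\widehat U_N$. Its design variance is $O(1/N)$, because a fraction $O(1/N)$ of the pairs of terms overlap and the others have covariance $O(1/N)$. For a degenerate loss, (5) improves this to $\mathbb E(\widehat U_I-\widehat U_N)^2=O(N^{-2})$ under the model.

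**Corollary 1.** Apply $\widetilde U$ inside $I$, with budget $c/\alpha$ per retained observation. The result is unbiased and valid. By the last claim of Proposition 1, its limiting risk is at most $\varepsilon$ for small $\alpha$. ∎

**Example 1.** Here $\|K\|=1$, so Theorems 1 and 2 settle $c<1/2$. For $c>1/2$, fix $c_1\in(1/2,c)$. For some $\alpha>0$, the graph $S_{c_1}$ has a component of at least $\alpha N$ vertices with probability tending to one. On that event let $I$ be the largest component, with ties broken at random. Otherwise let $I$ be the whole population. Given its size, $I$ is uniform.

For each pair not yet sampled, predict the loss by parity along a spanning forest of $S_{c_1}$, and predict $0$ if its endpoints are disconnected. Estimate $\widehat U_I$ by the difference estimator built from these predictions and the pairs arriving in $(c_1,c]$. This estimator is unbiased and valid for every array.

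Under the model, all predictions inside a component are exact. The event that the large component exists therefore contributes $O(N^{-2})$ to the mean squared error, and its complement contributes $o(1/N)$. Hence $\mathcal R(c)=0$. ∎

**Example 2.** The loss is degenerate by translation invariance, and $V=(1-4^{-r})/4\ge3/16$. All Fourier coefficients of $(-1)^{u\cdot v}$ have modulus $2^{-r}$. So $K$ has $4^r-1$ nonzero eigenvalues of equal modulus, whose squares sum to one. This gives $\|H\|=1/(4^r-1)$.

Apply Lemma 1 with $B=\mathbf Z$ and the true law as working model. The numerator is at most the entropy $N\log4^r$ of $\mathbf Z$, so $\int_0^c(V-g_N)\le r\log2$. For $c<c^*$, the left side tends to $cV$. Hence $c^*\le r\log2/V\le4r$. ∎
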